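\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}\mathrm{ar}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal O}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{{\rm d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\ka}{\kappa_{\bb{s},b}}
\newcommand{\M}{M_{\bb{s},b}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the uniform strong consistency of Dirichlet kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of the theorem of Ouimet and Tolosana-Delgado on the
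uniform strong consistency of the Dirichlet kernel density estimator on the $d$-dimensional
simplex. In stick-breaking coordinates, a Dirichlet kernel divided by its maximum is an average
of indicators of boxes. The stochastic error is therefore at most this maximum times the largest
error of the empirical measure on a box, and the second factor depends neither on the point of
estimation nor on the bandwidth. No chaining, truncation or estimate of the gamma function is
needed. The resulting bound has a better rate than the original one, and it holds on the whole
simplex and for all bandwidths simultaneously.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Dirichlet kernels estimate the density of compositional data without placing any weight outside
the simplex. They do so by changing shape with the point of estimation, which complicates the
study of the uniform error: the kernels are not translates of one function, and their derivatives
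with respect to the parameters contain logarithmic factors that are singular on the boundary.
Ouimet and Tolosana-Delgado \cite{OTD} developed the asymptotic theory of the estimator. The result
they single out as their principal contribution is the uniform strong consistency, with a rate,
for Lipschitz densities \cite[Theorem~4]{OTD}. That theorem is the subject of this paper; their
bias, variance, integrated error and normality results are not revisited.

We prove the theorem without ever comparing the kernels at two different points. Instead, we write
each kernel as a multiple of a mixture of indicators, all taken from one fixed family of sets. The
only concentration result required is Hoeffding's inequality for a binomial proportion, and no
result of \cite{OTD} is used. The argument also gives more than the original statement. The buffer
along the boundary and the lower bound on the bandwidth $b$ are removed, the estimate is uniform
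in $b$, and the stochastic term is divided by $b^{-1/2}|\log b|\log n$.

Section~\ref{sec:overview} reviews earlier work and the origin of the tools we use.
Section~\ref{sec:Dirichlet.kernels} defines the estimator and the stick-breaking coordinates.
The results are stated in Section~\ref{sec:main.results}, and Section~\ref{sec:proofs} contains
their proofs.

\section{Overview of the literature}\label{sec:overview}

Aitchison and Lauder \cite{AL} proposed the Dirichlet kernel estimator, and Chen \cite{Chen}
computed its bias and variance when $d=1$, in which case the kernel is a Beta density.

Bouezmarni and Rolin \cite{BR} obtained the uniform strong consistency for $d=1$. They integrate
by parts to reduce the problem to the empirical distribution function, as Nadaraya \cite{Nadaraya}
had done for traditional kernels. Bouezmarni and Rombouts \cite{BRom} treated products of univariate
kernels on product domains, and Hirukawa et al.\ \cite{HMP} found uniform rates for Beta kernels on
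expanding compact sets. The argument of \cite{BR} is the closest ancestor of ours. Its extension
to the simplex is described in \cite{OTD} as not obvious, and Lemma~\ref{lem:mixture} below can
be read as that extension.

Ouimet and Tolosana-Delgado \cite{OTD} covered every $d$ by another route. They bound the
Dirichlet density, then its derivatives in the parameters, and then the difference of two such
densities. Next, they separate the observations close to the boundary from the others, run a
dyadic chaining argument in a cube of side $2b$, and take a union bound over cubes. Of their
proof, we keep only the short second-moment argument for the bias.

Bertin et al.\ \cite{BGKO} studied the minimax properties of the estimator. Their Lemma~C3 shows,
through a log-convexity property of its value at the mode, that the kernel is $\OO(b^{-d})$
uniformly. We reprove this order of magnitude in Lemma~\ref{lem:height} by a volume comparison.
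Bouzebda et al.\ \cite{BNE} brought Dirichlet kernels to regression and conditional
$U$-statistics. Daayeb et al.\ \cite{DKO} proved pointwise results for strongly mixing data, and
they refer to \cite[Theorem~4]{OTD} for uniform convergence in the i.i.d.\ case.

Each of our tools is known. The factorization of the Dirichlet distribution in stick-breaking
coordinates is classical, see Connor and Mosimann \cite{CM}. Controlling an integration error by a
discrepancy is the principle of the Koksma--Hlawka inequality; see Harman \cite{Harman} for a
version based on level sets, and Basu and Owen \cite{BO} for the use of maps between the cube and
the simplex in that context. The shrunken simplex in Lemma~\ref{lem:height} is the device used by
Blum and Kalai \cite{BK} to analyze universal portfolios, and Lemma~\ref{lem:boxes} is the usual
bracketing proof of the Glivenko--Cantelli theorem. For traditional kernels, bounds that are uniform
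in the bandwidth were derived from Vapnik--Chervonenkis theory by Einmahl and Mason \cite{EM} and,
in a form similar to Theorem~\ref{thm:refined}, by Portier \cite{Portier}. Our contribution is to
combine the elementary tools above into a proof for Dirichlet kernels, which to our knowledge has
not been done before.

\section{Dirichlet kernels: definition and properties}\label{sec:Dirichlet.kernels}

Let $d\geq 1$, write $[d] := \{1,\dots,d\}$, and let
$\Sd := \{\bb{x}\in[0,1]^d : \|\bb{x}\|_1\leq 1\}$, a set of volume $1/d!$. Each $\bb{x}\in\Sd$ is
given the additional coordinate $x_{d+1} := 1-\|\bb{x}\|_1$. For $\bb{s}\in\Sd$ and $b>0$, the
Dirichlet kernel is the probability density
\begin{equation}\label{eq:kernel}
    \ka(\bb{x}) := \frac{\Gamma(1/b+d+1)}{\prod_{i=1}^{d+1}\Gamma(s_i/b+1)}
    \prod_{i=1}^{d+1} x_i^{s_i/b}, \quad \bb{x}\in\Sd,
\end{equation}
where $0^0 := 1$. It is denoted by $K_{\bb{s}/b+1,(1-\|\bb{s}\|_1)/b+1}$ in \cite{OTD}. The
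exponents in \eqref{eq:kernel} are nonnegative and add up to $1/b$. In particular, $\ka$ is
continuous on $\Sd$, and we call $\M := \max_{\bb{x}\in\Sd}\ka(\bb{x})$ its height.

Let $\bb{X}_1,\bb{X}_2,\dots$ be i.i.d.\ with a density $f$ on $\Sd$. The estimator and its
expectation are
\begin{equation}\label{eq:estimator}
    \hat{f}_{n,b}(\bb{s}) := \frac{1}{n}\sum_{i=1}^n \ka(\bb{X}_i), \qquad
    f_b(\bb{s}) := \int_{\Sd}\ka(\bb{x})f(\bb{x})\,\rd\bb{x}.
\end{equation}
After discarding a null event, all the observations lie in the interior $\mathrm{Int}(\Sd)$.

The stick-breaking coordinates $\bb{y}=T(\bb{x})$ of a point $\bb{x}\in\mathrm{Int}(\Sd)$ are
$y_j := x_j/(x_j+\dots+x_{d+1})$, $j\in[d]$. The map $T$ is a bijection from $\mathrm{Int}(\Sd)$
onto $(0,1)^d$, with inverse
\begin{equation}\label{eq:inverse}
    x_j = y_j\prod_{i<j}(1-y_i), \quad j\in[d], \qquad x_{d+1} = \prod_{i=1}^d(1-y_i).
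\end{equation}
By a \emph{box}, we mean a product of $d$ open, possibly empty, subintervals of $(0,1)$. For a
Borel set $B\subseteq(0,1)^d$, let
\begin{equation*}
    P_n(B) := \frac{1}{n}\sum_{i=1}^n \ind_B(T(\bb{X}_i)), \qquad
    P(B) := \PP(T(\bb{X}_1)\in B).
\end{equation*}
None of $T$, $P_n$ and $P$ depends on $\bb{s}$ or $b$.

\section{Main results}\label{sec:main.results}

The following assumption is needed only for the bias:
\begin{equation}\label{eq:Lipschitz}
    \text{There is $L<\infty$ such that } |f(\bb{x})-f(\bb{s})|\leq L\,\|\bb{x}-\bb{s}\|_1
    \text{ for all } \bb{x},\bb{s}\in\Sd.
\end{equation}
In asymptotic statements, $n\to\infty$ and $b=b(n)\to 0$, and the constants implied by
$\OO(\cdot)$ depend only on $f$ and $d$, unless a subscript indicates otherwise.

Our main result is an explicit and stronger form of Theorem~4 in \cite{OTD}.

\begin{theorem}[Uniform strong consistency]\label{thm:main}
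    For any density $f$ on $\Sd$ and any $n\geq 2$, with probability at least $1-2n^{-2}$,
    \begin{equation}\label{eq:stochastic}
        \sup_{\bb{s}\in\Sd}|\hat{f}_{n,b}(\bb{s})-f_b(\bb{s})|
        \leq e\,d!\,(1+1/b)^d\,\e_n \quad \text{for all } b>0,
        \qquad \text{where } \e_n := \sqrt{\frac{(d+1)\log n}{n}}+\frac{2d}{n}.
    \end{equation}
    If \eqref{eq:Lipschitz} holds, then
    \begin{equation}\label{eq:bias}
        \sup_{\bb{s}\in\Sd}|f_b(\bb{s})-f(\bb{s})|\leq L\,d^{3/2}\,b^{1/2}
        \quad \text{for all } b>0,
    \end{equation}
    and
    \begin{equation}\label{eq:rate}
        \sup_{\bb{s}\in\Sd}|\hat{f}_{n,b}(\bb{s})-f(\bb{s})|
        = \OO\left(\frac{\sqrt{\log n}}{b^{d}\sqrt{n}}\right)+\OO(b^{1/2}), \quad \text{a.s.}
    \end{equation}
\end{theorem}

Since $b^{-1/2}|\log b|\log n\geq 1$ when $b\leq e^{-1}$ and $n\geq 3$, the original statement
follows at once from \eqref{eq:bias} and \eqref{eq:rate}. Its hypothesis $b^{-d}\leq n$ is not needed.

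\begin{corollary}[Theorem~4 of Ouimet and Tolosana-Delgado]\label{cor:original}
    Suppose \eqref{eq:Lipschitz}, and let
    $\Sd(\delta) := \{\bb{s}\in\Sd : \min_{i\in[d+1]}s_i\geq\delta\}$.
    Then $\sup_{\bb{s}\in\Sd}|f_b(\bb{s})-f(\bb{s})|=\OO(b^{1/2})$ and
    \begin{equation*}
        \sup_{\bb{s}\in\Sd(bd)}|\hat{f}_{n,b}(\bb{s})-f(\bb{s})|
        = \OO\left(\frac{|\log b|(\log n)^{3/2}}{b^{d+1/2}\sqrt{n}}\right)+\OO(b^{1/2}),
        \quad \text{a.s.}
    \end{equation*}
    This supremum therefore tends to $0$ almost surely when
    $|\log b|^2\,b^{-2d-1}=\oo(n/(\log n)^3)$.
\end{corollary}

The next result is a complement, and is not used for Theorem~\ref{thm:main} or
Corollary~\ref{cor:original}. It comes from the same proof, with Bernstein's inequality in place
of Hoeffding's.

\begin{theorem}[A sharper rate]\label{thm:refined}
    Let $n\geq 2$ and $\lambda_n := (2d+2)\log n$. For any density $f$ on $\Sd$, with probability
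    at least $1-2n^{-2}$,
    \begin{equation}\label{eq:refined}
        |\hat{f}_{n,b}(\bb{s})-f_b(\bb{s})|
        \leq \sqrt{\frac{2\lambda_n\,\M\,f_b(\bb{s})}{n}}+\frac{5\lambda_n\,\M}{n}
        \quad \text{for all } \bb{s}\in\Sd \text{ and } b>0.
    \end{equation}
    If \eqref{eq:Lipschitz} holds and $nb^d\geq\log n$, then
    \begin{equation}\label{eq:refined.rate}
        \sup_{\bb{s}\in\Sd}|\hat{f}_{n,b}(\bb{s})-f(\bb{s})|
        = \OO\left(\sqrt{\frac{\log n}{nb^d}}\,\right)+\OO(b^{1/2}), \quad \text{a.s.}
    \end{equation}
\end{theorem}

\begin{remark}
    The events in \eqref{eq:stochastic} and \eqref{eq:refined} do not depend on $b$, so both
    theorems apply to bandwidths selected from the data.
\end{remark}

\begin{remark}
    At the vertex $\bb{s}=\bb{0}$, we have
    $\int_{\Sd}\kappa_{\bb{0},b}^2(\bb{x})\,\rd\bb{x}=\prod_{j=1}^d\{(1/b+j)^2/(2/b+j)\}\sim(2b)^{-d}$,
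    and hence $\VV(\hat{f}_{n,b}(\bb{0}))\sim n^{-1}(2b)^{-d}f(\bb{0})$ if $f$ is continuous and
    $f(\bb{0})>0$. Apart from the factor $\sqrt{\log n}$, the stochastic term in
    \eqref{eq:refined.rate} is thus of the order of the standard deviation at a single point.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The stochastic error is at most the height of the kernel times the largest value of $|P_n-P|$ on
a box (Lemma~\ref{lem:mixture}). We bound the first factor in Lemma~\ref{lem:height} and the second
in Lemma~\ref{lem:boxes}.

\begin{lemma}\label{lem:mixture}
    For every $\bb{s}\in\Sd$ and $b>0$, there are nonrandom boxes $B_{\bb{t}}$,
    $\bb{t}\in(0,1)^d$, such that
    \begin{equation}\label{eq:mixture}
        \hat{f}_{n,b}(\bb{s}) = \M\int_{(0,1)^d}P_n(B_{\bb{t}})\,\rd\bb{t}, \qquad
        f_b(\bb{s}) = \M\int_{(0,1)^d}P(B_{\bb{t}})\,\rd\bb{t}.
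    \end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mixture}]
    Let $\bb{x}\in\mathrm{Int}(\Sd)$ and $\bb{y}=T(\bb{x})$. By \eqref{eq:inverse},
    \begin{equation*}
        \prod_{i=1}^{d+1}x_i^{s_i/b}
        = \prod_{j=1}^d y_j^{s_j/b}(1-y_j)^{(s_{j+1}+\dots+s_{d+1})/b}.
    \end{equation*}
    Let $g_j(y_j)$ be the $j$th factor on the right, divided by its supremum over $(0,1)$. Since
    $T$ is onto $(0,1)^d$, comparing suprema gives $\ka(\bb{x})=\M\prod_{j=1}^d g_j(y_j)$. Each
    $g_j:(0,1)\to(0,1]$ is continuous and log-concave, so the sets $\{g_j>t\}$ are open intervals
    and $B_{\bb{t}} := \prod_{j=1}^d\{g_j>t_j\}$ is a box. Writing
    $g_j(y_j)=\int_0^1\ind_{\{g_j(y_j)>t_j\}}\,\rd t_j$, we obtain
    \begin{equation*}
        \ka(\bb{x}) = \M\int_{(0,1)^d}\ind_{B_{\bb{t}}}(T(\bb{x}))\,\rd\bb{t}.
    \end{equation*}
    Averaging over $\bb{x}=\bb{X}_1,\dots,\bb{X}_n$ gives the first identity, and taking
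    expectations gives the second.
\end{proof}

The height is controlled by the fact that the kernel integrates to $1$.

\begin{lemma}\label{lem:height}
    For every $\bb{s}\in\Sd$ and $b>0$, we have $\M\leq e\,d!\,(1+1/b)^d$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:height}]
    Fix $\bb{x}\in\Sd$. The points $\bb{z}=(\bb{x}+b\bb{w})/(1+b)$, $\bb{w}\in\Sd$, form a subset
    of $\Sd$ of volume $(1+1/b)^{-d}/d!$. They satisfy $z_i\geq x_i/(1+b)$ for all $i\in[d+1]$,
    so that $\ka(\bb{z})\geq(1+b)^{-1/b}\,\ka(\bb{x})\geq e^{-1}\ka(\bb{x})$. Integrating over this
    subset yields $1\geq e^{-1}\ka(\bb{x})\,(1+1/b)^{-d}/d!$.
\end{proof}

The last lemma does not involve the kernel. It uses Hoeffding's inequality \cite{Hoeffding}: if
$N$ is $\mathrm{Binomial}(n,p)$ and $u>0$, then $\PP(|N/n-p|>u)\leq 2e^{-2nu^2}$.

\begin{lemma}\label{lem:boxes}
    Let $n\geq 2$. With probability at least $1-2n^{-2}$, every box $B$ satisfies
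    $|P_n(B)-P(B)|\leq\e_n$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:boxes}]
    The marginals of $P$ have no atoms, because fixing $y_j$ confines $\bb{x}$ to a hyperplane. On
    each axis, we can therefore choose $n+1$ grid points, including $0$ and $1$, that cut $(0,1)$
    into $n$ cells of marginal probability $1/n$. Call a box a \emph{grid box} if it is empty or if
    all the endpoints of its sides are grid points. There are at most $n^{2d}$ nonempty grid boxes.
    By Hoeffding's inequality with $u=\sqrt{(d+1)(\log n)/n}$, all grid boxes satisfy
    $|P_n-P|\leq u$, except on an event of probability at most $n^{2d}\cdot 2n^{-2d-2}=2n^{-2}$.

    Now let $B$ be any nonempty box. Round its sides inward and outward to the grid, a side
    becoming empty if there is no room to round inward. The two roundings of a side differ within
    at most two closed cells, so we get grid boxes $B^-$ and $B^+$ with
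    \begin{equation}\label{eq:sandwich}
        B^-\subseteq B\subseteq B^+, \qquad P(B^+)-P(B^-)\leq 2d/n.
    \end{equation}
    It follows that
    \begin{equation}\label{eq:sandwich.2}
        P_n(B^-)-P(B^-)-2d/n \leq P_n(B)-P(B) \leq P_n(B^+)-P(B^+)+2d/n.
    \end{equation}
    Outside the exceptional event, this gives $|P_n(B)-P(B)|\leq u+2d/n=\e_n$.
\end{proof}

On the event of Lemma~\ref{lem:boxes}, subtracting the two identities in \eqref{eq:mixture} gives
$|\hat{f}_{n,b}(\bb{s})-f_b(\bb{s})|\leq\M\,\e_n$ for all $\bb{s}\in\Sd$ and $b>0$. With
Lemma~\ref{lem:height}, this proves \eqref{eq:stochastic}.

For the bias, let $\bb{\xi}$ have density $\ka$, so that $f_b(\bb{s})=\EE[f(\bb{\xi})]$, and set
$A := 1/b+d+1$. The coordinate $\xi_i$ has a Beta distribution with mean $\mu_i=(s_i/b+1)/A$ and
variance $\mu_i(1-\mu_i)/(A+1)$. Since $|\mu_i-s_i|=|1-(d+1)s_i|/A\leq d/A$,
\begin{equation*}
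    \EE\big[(\xi_i-s_i)^2\big] \leq \frac{1}{4A}+\frac{d^2}{A^2}
    \leq \frac{1}{A}\bigg(\frac{1}{4}+\frac{d^2}{d+1}\bigg) \leq d\,b.
\end{equation*}
By \eqref{eq:Lipschitz} and the Cauchy--Schwarz inequality,
$|f_b(\bb{s})-f(\bb{s})|\leq L\sum_{i\in[d]}\EE|\xi_i-s_i|\leq L\,d\sqrt{d\,b}$, which is
\eqref{eq:bias}.

Finally, $\sum_n 2n^{-2}<\infty$, so the Borel--Cantelli lemma shows that, almost surely,
\eqref{eq:stochastic} holds for all large $n$. Adding \eqref{eq:bias} gives \eqref{eq:rate}. \qed

\subsection{Proof of Theorem~\ref{thm:refined}}

Bernstein's inequality (see, e.g., \cite[Chapter~2]{BLM}) states that, if $N$ is
$\mathrm{Binomial}(n,p)$ and $u>0$, then $\PP(|N/n-p|>u)\leq 2\exp\{-nu^2/(2p+2u/3)\}$. For
$u=\sqrt{2\lambda_n p/n}+2\lambda_n/(3n)$, the right-hand side is at most
$2e^{-\lambda_n}=2n^{-2d-2}$. Apply this to each grid box from the proof of Lemma~\ref{lem:boxes}.
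By \eqref{eq:sandwich} and \eqref{eq:sandwich.2}, with probability at least $1-2n^{-2}$, every box
$B$ satisfies
\begin{equation*}
    |P_n(B)-P(B)|
    \leq \sqrt{\frac{2\lambda_n(P(B)+2d/n)}{n}}+\frac{2\lambda_n}{3n}+\frac{2d}{n}
    \leq \sqrt{\frac{2\lambda_n P(B)}{n}}+\frac{5\lambda_n}{n},
\end{equation*}
where the last step uses $d\leq\lambda_n$. Take $B=B_{\bb{t}}$, multiply by $\M$ and integrate
in $\bb{t}$. This gives \eqref{eq:refined}, because Jensen's inequality and \eqref{eq:mixture} yield
\begin{equation*}
    \M\int_{(0,1)^d}\sqrt{P(B_{\bb{t}})}\,\rd\bb{t}
    \leq \M\bigg(\int_{(0,1)^d}P(B_{\bb{t}})\,\rd\bb{t}\bigg)^{1/2}
    = \sqrt{\M\,f_b(\bb{s})}.
\end{equation*}
Under \eqref{eq:Lipschitz}, we have $f_b(\bb{s})\leq\|f\|_{\infty}<\infty$, and
$\M=\OO(b^{-d})$ uniformly in $\bb{s}$ by Lemma~\ref{lem:height}. When $nb^d\geq\log n$, both terms
in \eqref{eq:refined} are therefore $\OO(\sqrt{(\log n)/(nb^d)})$. The Borel--Cantelli lemma and
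\eqref{eq:bias} then give \eqref{eq:refined.rate}. \qed

\end{document}
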